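# Interaction-Grounded Learning for Contextual Markov Decision Processes without a Decoder Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), a learner maximizes a reward that it sees only through feedback of unknown meaning. Existing guarantees for personalized feedback begin by fitting a decoder from a given class. We ask what is possible with no such class, when each user, in each state, may express satisfaction through an arbitrary subset of $N$ symbols. For $Z$ context–state pairs and $T=Zn$ episodes, we show that the minimax regret is, up to logarithmic factors,

$$Z\min\{n,\ (Nn)^{2/5}+N^{1/4}\sqrt n\}$$

in the contextual Markov Decision Processes (MDPs) of Zhang et al. (2026), and

$$Z\min\{n,\ N^{2/3}+(Nn)^{1/3}+\sqrt n\}$$

in the single-step case. The horizon, the number of actions and the identifiability margins are treated as constants. Near-optimal play thus begins after about $N^{2/3}$ visits per pair, when almost all symbols may still be unseen and no decoder need be appreciably better than chance. Moreover, a second step raises the long-run regret by a factor $N^{1/4}$, even with known deterministic transitions. Our algorithms run in polynomial time.

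## 1 Introduction

An assistant that talks with people is rarely told its reward. It receives a reaction, such as a phrase or an emoji, whose meaning depends on the user and on the conversation. IGL (Xie et al., 2021) models the reaction as a signal emitted by a latent binary reward. Zhang et al. (2024) proved regret bounds for user-dependent signals, and Zhang et al. (2026) extended them to multi-step interactions in which every terminal state has its own decoder.

Both works assume that the learner is handed a class containing the true decoder, and both pay for the logarithm of its size. Suppose that nothing is known about the $N$ possible reactions. The class then contains all $2^N$ labelings. Once the dependence on the class is made explicit, the two guarantees scale as $N^{1/3}T^{2/3}$ and $N^{1/4}T^{3/4}$, even for a single user. Both are vacuous for $T\le N$. This appears unavoidable, since a learner cannot interpret a symbol it has never seen. However, the learner is judged only on its actions, which leads to our question:

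> *Can a learner act near-optimally before it can decode its feedback, and does the answer depend on the number of steps?*

### 1.1 Our Contribution

We answer both parts by determining the minimax regret for finitely many contexts. The table gives the regret per context–state pair, up to logarithmic factors.

| $n=T/Z$ | one step | two or more steps |
|---|---|---|
| $n\le N^{2/3}$ | $n$ | $n$ |
| $N^{2/3}\le n\le N$ | $N^{2/3}$ | $(Nn)^{2/5}$ |
| $N\le n\le N^{3/2}$ | $(Nn)^{1/3}$ | $(Nn)^{2/5}$ |
| $N^{3/2}\le n\le N^2$ | $(Nn)^{1/3}$ | $N^{1/4}\sqrt n$ |
| $n\ge N^2$ | $\sqrt n$ | $N^{1/4}\sqrt n$ |

Learning starts at the same point in both columns. With one step, the unknown vocabulary eventually costs only logarithmic factors. With two steps, it costs a polynomial factor forever. The reason is that a single-step learner only has to *rank* actions, whereas a multi-step learner has to *measure* rewards in order to compare states with unrelated decoders.

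In Section 3, we estimate rewards from the actions that accompany repeated symbols. In Section 4, we turn these estimates into online algorithms, which need no homing policies, no reward class, and no realizability assumption on a surrogate reward. In Section 5, we prove matching lower bounds. To our knowledge, they give the first separation between single-step and multi-step IGL.

### 1.2 Related Works

**Interaction-Grounded Learning.** Xie et al. (2021) introduced IGL, and Xie et al. (2022) allowed action-dependent feedback. Maghakian et al. (2023) proposed the personalized model and the use of the action posterior, or inverse kinematics. The closest works are Zhang et al. (2024, 2026), whose assumptions and posterior identities we use. The latter attributes its weaker rate to the cost of reaching terminal states and leaves the minimax regret open. We determine it for unrestricted decoders, where the separation has a different cause.

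**Inference over Large Alphabets.** Batu and Canonne (2017) used two-way and three-way collisions to test uniformity on an unknown support with order $N^{2/3}$ samples; Diakonikolas et al. (2018) sharpened their bounds. Recovering a mixture of $k$ coins from groups of $2k-1$ tosses is a classical moment problem (see Rabani et al., 2014), and our estimator is a version of Prony's method for $k=2$. The new difficulty is that our pairs and triples have different mixing weights, which can be extremely unbalanced. Our lower bounds use Poissonization and moment matching (Valiant, 2011) with unequal sample sizes, as in Bhattacharya and Valiant (2015). Kong et al. (2020) found a related sublinear phenomenon in contextual bandits with observed rewards, where the optimal value can be estimated before a good policy can be learned.

## 2 Preliminaries

**Learning Protocol.** We follow Zhang et al. (2026). There are $K\ge2$ actions and $S$ states, arranged in $H$ layers with a fixed start state and unknown transitions. Each of $T$ episodes begins with a context $x$, drawn i.i.d. from a finite set $\mathcal X$. The learner acts for $H$ steps. A hidden reward $r\sim\mathrm{Ber}(f^\star(x,s_H,a_H))$ is then drawn, and the learner observes a symbol $y\in[N]$, where $N\ge2$. We write $Z=|\mathcal X|S$, and call $(x,s)$ a *cell* when $s$ is terminal.

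**Feedback Structure.** We keep conditional independence and decodability, but allow every reward function and every decoder.

**Assumption 2.1.** Given the cell $(x,s)$ and the reward $r$, the symbol is drawn from an unknown law $\nu_r^{x,s}$, independently of everything else. The laws $\nu_0^{x,s}$ and $\nu_1^{x,s}$ have disjoint supports.

**Identifiability for States.** The next condition is that of Zhang et al. (2026).

**Assumption 2.2.** There are known constants $c\in[0,1]$, $\theta\in(0,1)$ and $M\in[\theta,K/2)$, with $\theta(K-M)>M$, such that each cell is of one of two types:

- *heterogeneous:* $\sum_a f^\star(x,s,a)\le M$ and $\max_a f^\star(x,s,a)\ge\theta$;
- *homogeneous:* $f^\star(x,s,a)=c$ for all $a$.

The associated margins are $\kappa=\frac1K-\frac{1-\theta}{K-M}>0$ and $\xi=\frac12\big(\frac\theta M-\frac1{K-M}\big)>0$.

**Goal.** Let $V(\pi)$ be the expected reward of a policy and $V^\star$ its maximum. The regret is $\mathbf{Reg}=TV^\star-\mathbb E\sum_tV(\pi_t)$. Our two rates are

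$$R_1(n)=\min\{n,\ N^{2/3}+(Nn)^{1/3}+\sqrt n\},\qquad R_2(n)=\min\{n,\ (Nn)^{2/5}+N^{1/4}\sqrt n\}.$$

**Other Notations.** The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors polynomial in $K$, $1/\kappa$ and $1/\xi$. Let $\Lambda=10\log(2NKZT)$. "With high probability" (w.h.p.) means with failure probability at most an absolute constant times $NK^2Te^{-\Lambda}$.

Within a fixed cell we drop $(x,s)$, and write $f(a)$ for the mean reward and $\phi(y)\in\{0,1\}$ for the *class* of $y$, that is, the reward it encodes. Action $a$ produces the feedback law $P_a=f(a)\nu_1+(1-f(a))\nu_0$. A uniform action produces $q=g\nu_1+(1-g)\nu_0$, where $g=\frac1K\sum_af(a)$. By Bayes' rule, the posterior of a uniform action given $y$ is $h_{\phi(y)}$, where

$$h_1(a)=\frac{f(a)}{Kg},\qquad h_0(a)=\frac{1-f(a)}{K(1-g)},\qquad gh_1(a)+(1-g)h_0(a)=\frac1K. \tag{1}$$

In a homogeneous cell, $h_0=h_1\equiv1/K$ (by convention for a class of mass zero). In a heterogeneous cell with best action $a^\star$, Assumption 2.2 gives $\theta/K\le g<1/2$ and

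$$h_1(a^\star)\ge\frac\theta M\ge\frac1K+\kappa,\qquad h_0(a^\star)\le\frac1K-\kappa,\qquad \max_ah_0(a)\le\frac\theta M-2\xi. \tag{2}$$

## 3 Reward Estimation without a Decoder

Fix a cell and collect $2m$ samples $(a_i,y_i)$ there with uniform actions. We first group repeated symbols, then recover the posterior, and finally construct two surrogate rewards. Steps 1 and 2 use only the first $m$ samples. Proofs are deferred to Appendix A.

### 3.1 Step 1: Collision Collection

Let $n_y$ be the number of occurrences of $y$. Split these occurrences, in order of appearance, into $\lfloor n_y/2\rfloor$ disjoint *pairs*. Separately, split them into $\lfloor n_y/3\rfloor$ disjoint *triples*. Let $W$ and $B$ be the total numbers of pairs and triples, and let $W_r$ and $B_r$ count those of class $r$. The learner sees only the totals. Define

$$w=\frac{m^2}{m+N},\qquad \eta=\frac{\sqrt{m\Lambda}}{w}=\sqrt\Lambda\Big(\frac1{\sqrt m}+\frac N{m^{3/2}}\Big).$$

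Throughout, $\eta_0$ is a sufficiently small constant depending on $K,\kappa,\xi$. The hidden constants in Lemmas 3.1 and 3.2 do not depend on it.

**Lemma 3.1.** *If $\eta\le\eta_0$, then w.h.p. $W\gtrsim w$ and $B\gtrsim W^2/m$. In a heterogeneous cell, also $W_0,W_1\gtrsim w$.*

### 3.2 Step 2: Inverse Kinematics from Collisions

Fix a probe action $b$ and let $z_i=\mathbf 1\{a_i=b\}$. Given the symbols, the $z_i$ within a pair or triple are independent tosses of one coin, whose bias is $h_0(b)$ or $h_1(b)$. We look for a quadratic that vanishes at both biases.

Call $p(\tau)=(\tau-\alpha)(\tau-\beta)$ *admissible* if $0\le\alpha\le\frac1K-\kappa$ and $\frac\theta M\le\beta\le1$. Put $p_{ij}=z_iz_j-(\alpha+\beta)z_i+\alpha\beta$. We say that $(b,p)$ *passes* if $p$ is admissible and

$$\Big|\sum_{\text{pairs }(i,j)}p_{ij}\Big|\le4\sqrt{W\Lambda},\quad \Big|\sum_{\text{triples }(i,j,k)}p_{ij}\Big|\le4\sqrt{B\Lambda},\quad \Big|\sum_{\text{triples }(i,j,k)}p_{ij}z_k\Big|\le4\sqrt{B\Lambda}. \tag{3}$$

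A monic quadratic is admissible exactly when it is nonnegative at $0$ and $1$ and nonpositive at $\frac1K-\kappa$ and $\frac\theta M$. For each $b$, the search is therefore a linear program in two coefficients.

If nothing passes, we declare the cell homogeneous. Otherwise we take any passing $(b,p)$ and set

$$\widehat h_1(a)=\frac{U_a}{\sum_{a'}U_{a'}},\qquad U_a=\sum_{\text{pairs }(i,j)}(z_i-\alpha)\mathbf 1\{a_j=a\}.$$

**Lemma 3.2.** *If $\eta\le\eta_0$, then w.h.p. some $(b,p)$ passes if and only if the cell is heterogeneous, and every passing $(b,p)$ satisfies*

$$|\alpha-h_0(b)|+|\beta-h_1(b)|+\max_a|\widehat h_1(a)-h_1(a)|\lesssim\eta .$$

*In particular, $h_0(b)\le\frac1K-\frac\kappa2$ and $h_1(b)\ge\frac1K+\frac\kappa2$.*

One class may supply so many triples that their noise hides the other class. The proof therefore uses the triples to locate only the dominant root, and the pairs to locate the other. The inequality $B\gtrsim W^2/m$ ensures that the first root is accurate enough for this purpose.

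### 3.3 Step 3: Reward Estimator Construction

Let $\bar z_y$ be the average of $z_i$ over the $n_y$ occurrences of $y$.

**A calibrated estimator.** We decode the frequent symbols and estimate the contribution of the others in aggregate. Let $L=\{y:n_y\le4\Lambda/\kappa^2\}$, and define

$$\widehat\mu=\frac1m\sum_{i=m+1}^{2m}\mathbf 1\{y_i\in L\}\frac{z_i-\alpha}{\beta-\alpha},\qquad \psi(y,a)=\mathbf 1\{y\notin L,\ \bar z_y>\tfrac1K\}+\mathrm{clip}_{[0,1]}\big(K\widehat h_1(a)\widehat\mu\big).$$

If $\eta>\eta_0$ or the cell was declared homogeneous, set $\psi\equiv c$ instead.

**Lemma 3.3.** *There is a constant $C$ such that, for every $m\ge1$, w.h.p.*

$$\max_a\big|\mathbb E_{y\sim P_a}\psi(y,a)-f(a)\big|\le\varepsilon(m):=C\Lambda^{3/2}\Big(\frac N{m^{3/2}}+\frac{\sqrt N}m\Big).$$

This bound has no $m^{-1/2}$ term, which is what permits $\sqrt T$ regret.

**A ranking estimator.** For a single step, an increasing affine function of $f$ is enough. Let $D=\{y:n_y\ge1\}$. Set $\chi(y)=\bar z_y-1/K$ on $D$ and $\chi(y)=0$ elsewhere, or $\chi\equiv0$ if the cell was declared homogeneous. Let $\widehat q$ be the fraction of $y_{m+1},\dots,y_{2m}$ that lie in $D$.

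**Lemma 3.4.** *Let the cell be heterogeneous, and let $m\ge C'\Lambda^2N^{2/3}$ for a large enough constant $C'$. Then w.h.p. $q(D)\gtrsim m/(m+N\Lambda)$ and $q(D)/2\le\widehat q\le2q(D)$. Moreover, there is $\Gamma\ge\kappa q(D)/4$ such that, for all $a$,*

$$\mathbb E_{P_a}\chi=\mathbb E_{\nu_0}\chi+\Gamma f(a),\qquad \mathbb E_{P_a}\chi^2\le Kq(D).$$

## 4 Online Policy Learning

Each cell runs its own learner and divides its visits into epochs of lengths $n=1,2,4,\dots$. An epoch begins with $\min\{2m,n\}$ uniform actions. If visits remain, the cell builds an estimator from these samples and runs an upper-confidence rule (Auer et al., 2002). Below, $k$ counts the plays of an action since the current epoch's exploration ended, and averages are over those plays.

**Algorithm 1 (any horizon).**

1. In an epoch of length $n$, a cell uses $m=\lceil(Nn)^{2/5}+N^{1/4}\sqrt n\rceil$ and builds $\psi$.
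2. It then plays an action of largest index. The index is $1$ if $k=0$, and otherwise
$$\min\big\{1,\ \text{average of }\psi+2\sqrt{\Lambda/k}+\varepsilon(m)\big\}.$$
3. At the start of episode $t$, a cell $u$ reports $V_t(u)=1$ if its next visit is exploratory, and its largest index otherwise.
4. At a nonterminal pair $u=(x,s)$, the learner acts greedily on a table $Q_t$, initialized to $1$, and sets $V_t(u)=\min\{1,\max_aQ_t(u,a)\}$. If the $i$-th visit to $(u,a)$ leads to $u'$, then with $\gamma_i=\frac{H+1}{H+i}$,
$$Q_{t+1}(u,a)=(1-\gamma_i)Q_t(u,a)+\gamma_i\big(V_t(u')+\sqrt{2H\Lambda/i}\big).$$

Line 4 is the optimistic Q-learning update of Jin et al. (2018). Optimism draws the learner to poorly estimated cells, so homing policies are unnecessary.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 guarantees*

$$\mathbf{Reg}\lesssim\Lambda^{3/2}\Big(Z^{3/5}(NT)^{2/5}+N^{1/4}\sqrt{ZT}\Big)+H\sqrt{ZT\Lambda}.$$

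*Since also $\mathbf{Reg}\le T$, it follows that $\mathbf{Reg}\lesssim H\Lambda^{3/2}\,ZR_2(T/Z)$.*

**Algorithm 2 ($H=1$).** In an epoch of length $n$, use $m=\lceil C'\Lambda^2N^{2/3}+(Nn)^{1/3}\rceil$ and build $\chi$ and $\widehat q$. Play every action once. Thereafter, play an action maximizing

$$\text{average of }\chi+2\sqrt{K\widehat q\Lambda/k}+\Lambda/k .$$

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2 with $H=1$, Algorithm 2 guarantees $\mathbf{Reg}\lesssim\Lambda^3\,ZR_1(T/Z)$.*

Both algorithms run in polynomial time and use symbols only through equality tests. The proofs are deferred to Appendix B.

These guarantees can hold while decoding is impossible. Take a cell with $f=(\frac12,\frac12,\frac1{10},\frac1{10})$, and let $\nu_0,\nu_1$ be uniform on the two halves of a random balanced partition of $[N]$. After $n$ visits, even if the classes of all observed symbols are revealed, the unseen symbols are exchangeable and include at least $N/2-n$ of each class. Every decoder therefore has expected error at least $\frac12-\frac nN$ on the feedback of an optimal action. For $n=N^{0.7}$ and $Z=O(1)$, this tends to $\frac12$, while the average regret of our algorithms tends to $0$.

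## 5 Lower Bounds

**Theorem 5.1.** *Let $K=4$, $M=5/4$, $\theta=12/25$ and $c=1/2$. For every $N\ge2$, every $T\ge1$ and every number of contexts:*

1. *each learner has $\mathbf{Reg}\gtrsim ZR_1(T/Z)$ on some instance with $H=S=1$;*
2. *each learner has $\mathbf{Reg}\gtrsim ZR_2(T/Z)$ on some instance with $H=2$, $S=3$ and known deterministic transitions.*

Adding single-state layers extends part 2 to every fixed $H\ge2$. The proof is deferred to Appendix C.

The factor $N^{1/4}$ arises as follows. The learner chooses between a homogeneous state of value $1/2$ and a heterogeneous state. In the latter, about $N$ symbols have probability of order $1/m$ each, and their classes are random. Its value is then uncertain by about $\sqrt N/m$. The feedback law of the good actions does not depend on the classes, so playing them reveals nothing. Resolving the uncertainty takes order $m$ plays of a bad action. Balancing $m$ against $T\sqrt N/m$ gives $N^{1/4}\sqrt T$. A single-step learner can ignore this uncertainty, because it does not affect the ranking of the actions.

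## 6 Conclusion and Future Works

We determined the minimax regret of personalized IGL with unrestricted decoders, up to logarithmic factors, as a function of the vocabulary size, the number of context–state pairs and the number of episodes. Good policies can be learned well before decoders, and comparing states is polynomially harder than comparing actions. We have not optimized the dependence on $K$, $H$ or the margins, and our lower bounds use one fixed choice of $K,M,\theta,c$. Sharp dependence on these parameters, and adaptation to an unknown vocabulary size, remain open.

## A Omitted Details in Section 3

### A.1 Proof of Lemma 3.1

Note that $m\ge w\ge w^2/m=\Lambda/\eta^2$. In particular $m\ge3$. Put $\lambda_y=mq(y)$ and $\omega_y=\min\{1,\lambda_y\}$.

**Expectations.** Since $\lfloor n/2\rfloor\le\min\{n/2,\binom n2\}$, we have $\mathbb E\lfloor n_y/2\rfloor\le\lambda_y\omega_y/2$. For $k\in\{2,3\}$, we have $\lfloor n/k\rfloor\ge\frac n{2k}\mathbf 1\{n\ge k\}$, so

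$$\mathbb E\lfloor n_y/k\rfloor\ge\frac{\lambda_y}{2k}\Pr[\mathrm{Bin}(m-1,q(y))\ge k-1]\ge\frac{\lambda_y}{2k}(1-e^{-\lambda_y/4})^{k-1}\gtrsim\lambda_y\omega_y^{k-1}.$$

The second inequality asks for a success in each of $k-1$ disjoint blocks of at least $m/4$ trials. By Cauchy–Schwarz, for any set $A$ of symbols,

$$\sum_{y\in A}\lambda_y\omega_y\ge\frac{(\sum_{y\in A}\lambda_y)^2}{\sum_{y\in A}\max\{1,\lambda_y\}}\ge q(A)^2w,\qquad \sum_y\lambda_y\omega_y^2\ge\frac{(\sum_y\lambda_y\omega_y)^2}m.$$

Hence $\mathbb EW\gtrsim w$ and $\mathbb EB\gtrsim(\mathbb EW)^2/m$. In a heterogeneous cell both classes have mass at least $\theta/K\ge\kappa/K$, so $\mathbb EW_r\gtrsim w$.

**Concentration.** Let $F$ be one of these counts, and let $F_{-i}$ be its value with sample $i$ deleted. Then $0\le F-F_{-i}\le1$. Deleting a sample lowers $\lfloor n_y/k\rfloor$ only when $k$ divides $n_y$, so $\sum_i(F-F_{-i})\le3F$. For such functions of independent variables, McDiarmid and Reed (2006) prove

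$$\Pr[|F-\mathbb EF|\ge t]\le2\exp\Big(-\frac{t^2}{6\mathbb EF+6t}\Big).$$

Take $t=\mathbb EF/2$. Each relevant expectation is $\gtrsim\Lambda/\eta^2$, and so exceeds $36\Lambda$ when $\eta_0$ is small. Each count is therefore within a factor $2$ of its mean w.h.p. ∎

### A.2 Proof of Lemma 3.2

Condition on the symbols, and assume the conclusion of Lemma 3.1. The actions are now independent, with $a_i\sim h_{\phi(y_i)}$. Write $\tau_r=h_r(b)$. The three sums in (3) have means

$$\sum_rW_rp(\tau_r),\qquad\sum_rB_rp(\tau_r),\qquad\sum_rB_r\tau_rp(\tau_r).$$

Apply Hoeffding's inequality to the sum of each monomial in the $z$'s, for each $b$. The absolute coefficients of an admissible $p$ total at most $4$. So w.h.p., for all $b$ and all admissible $p$ simultaneously, each sum in (3) differs from its mean by at most its threshold.

In a heterogeneous cell, $b=a^\star$ and $p(\tau)=(\tau-\tau_0)(\tau-\tau_1)$ therefore pass, by (2). Conversely, every passing $(b,p)$ satisfies

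$$\Big|\sum_rW_rp(\tau_r)\Big|\le8\sqrt{W\Lambda},\quad \Big|\sum_rB_rp(\tau_r)\Big|\le8\sqrt{B\Lambda},\quad \Big|\sum_rB_r\tau_rp(\tau_r)\Big|\le8\sqrt{B\Lambda}. \tag{4}$$

**The biases are separated.** By (1), $1/K$ lies between $\tau_0$ and $\tau_1$. If $|\tau_1-\tau_0|\le\kappa/2$, then both lie within $\kappa/2$ of $1/K$, so $p(\tau_r)\le-\kappa^2/4$ for both $r$. The first inequality in (4) then gives $W\le1024\Lambda/\kappa^4$. For small $\eta_0$, this contradicts $W\gtrsim\Lambda/\eta^2$. Thus $|\tau_1-\tau_0|>\kappa/2$, and the cell is heterogeneous.

**Both biases are near roots.** Choose $j$ with $B_j\ge B/2$. Eliminating the other class from the last two inequalities in (4) gives

$$B_j|\tau_1-\tau_0|\,|p(\tau_j)|\le16\sqrt{B\Lambda}.$$

Since $B\gtrsim W^2/m$, we obtain $W_j|p(\tau_j)|\lesssim W\sqrt{\Lambda/B}\lesssim\sqrt{m\Lambda}$. The first inequality in (4), with $W\le m$, now yields

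$$W_r|p(\tau_r)|\lesssim\sqrt{m\Lambda}\qquad\text{for both }r. \tag{5}$$

**The orientation is correct.** We have $|p(\tau)|\ge\kappa|\tau-\alpha|$ for $\tau\le1/K$, and $|p(\tau)|\ge\kappa|\tau-\beta|$ for $\tau\ge1/K$. If $\tau_0\ge1/K$, then (5) and $W_0\gtrsim w$ give $|\tau_0-\beta|\lesssim\eta$. For small $\eta_0$, this contradicts $\beta-\tau_0\ge2\xi$, which follows from (2). So $\tau_0<1/K\le\tau_1$, and

$$W_0|\tau_0-\alpha|+W_1|\tau_1-\beta|\lesssim\sqrt{m\Lambda}. \tag{6}$$

This proves the bounds on $\alpha$ and $\beta$. The last assertion of the lemma follows from admissibility.

**The posterior.** By Hoeffding's inequality, w.h.p. and uniformly in $a,b,\alpha$, the sum $U_a$ is within $2\sqrt{W\Lambda}$ of $\sum_rW_r(\tau_r-\alpha)h_r(a)$. By (6),

$$U_a=W_1(\tau_1-\alpha)h_1(a)+O(\sqrt{m\Lambda}).$$

Since $W_1(\tau_1-\alpha)\gtrsim w$, normalizing gives $|\widehat h_1(a)-h_1(a)|\lesssim\eta$. ∎

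### A.3 Proof of Lemma 3.3

If $\eta>\eta_0$, then $\sqrt\Lambda N/m^{3/2}>\eta_0/2$ or $\Lambda/m>\eta_0^2/4$. Either way $\varepsilon(m)\ge1$ for large $C$, and the claim is trivial. If $\eta\le\eta_0$ and the cell is homogeneous, Lemma 3.2 gives $\psi\equiv c$. It remains to treat a heterogeneous cell with $\eta\le\eta_0$.

By the Chernoff and Hoeffding bounds, w.h.p., for all symbols and all probe actions,

$$mq(y)\le2n_y+8\Lambda,\qquad n_y\le2mq(y)+8\Lambda,\qquad |\bar z_y-\tau_{\phi(y)}|\le\sqrt{\Lambda/n_y}\ \text{ if }n_y\ge1. \tag{7}$$

Hence $q(L)\lesssim\min\{1,N\Lambda/m\}$. Also, by Lemma 3.2, $\mathbf 1\{\bar z_y>1/K\}=\phi(y)$ for every $y\notin L$. The indicator in $\psi$ therefore has mean $f(a)-f(a)\nu_1(L)$ under $P_a$. By (1), the missing term is

$$f(a)\nu_1(L)=Kh_1(a)\mu\in[0,1],\qquad\text{where }\mu=g\nu_1(L)\le q(L).$$

Condition on the first $m$ samples. For a later sample, Lemma 3.2 and $\beta-\alpha\ge2\kappa$ give

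$$\mathbb E\Big[\frac{z_i-\alpha}{\beta-\alpha}\,\Big|\,y_i\Big]=\phi(y_i)+O(\eta).$$

Each summand of $\widehat\mu$ is $O(1)$ and has second moment $O(q(L))$. By Bernstein's inequality, w.h.p.

$$|\widehat\mu-\mu|\lesssim\eta q(L)+\sqrt{q(L)\Lambda/m}+\Lambda/m .$$

Clipping cannot increase the error, and $|\widehat h_1(a)-h_1(a)|\mu\lesssim\eta q(L)$. So the total error is $O(\eta q(L)+\Lambda\sqrt N/m)$. Finally,

$$\eta q(L)\lesssim\sqrt\Lambda\,\frac{m+N}{m^{3/2}}\min\Big\{1,\frac{N\Lambda}m\Big\}\le\frac{2\Lambda^{3/2}N}{m^{3/2}}.\qquad∎$$

### A.4 Proof of Lemma 3.4

For large $C'$ we have $\eta\le\eta_0$, so Lemma 3.2 and (7) apply. The symbols with $q(y)\ge1/(2N)$ have total mass at least $1/2$, so w.h.p. they receive at least $m/4$ samples. By (7), each of them satisfies $n_y\le q(y)(2m+16N\Lambda)$. Summing over those in $D$ gives

$$m/4\le q(D)(2m+16N\Lambda).$$

This is the first claim. It implies $mq(D)\gtrsim\min\{m,m^2/(N\Lambda)\}\ge C'\Lambda^2$, so a Chernoff bound gives the claim about $\widehat q$.

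The formula for the mean holds with

$$\Gamma=\sum_{y\in D}(\nu_1(y)-\nu_0(y))(\bar z_y-1/K).$$

Condition on the first $m$ symbols and fix a probe action. Then $\Gamma$ is an affine function of the independent $z_i$, with mean

$$\nu_1(D)(\tau_1-1/K)+\nu_0(D)(1/K-\tau_0).$$

Since $\nu_r\lesssim q$, its squared coefficients sum to $O(\sum_{y\in D}q(y)^2/n_y)$, which is $O(\Lambda q(D)/m)$ by (7). By Hoeffding's inequality and a union bound over probe actions, $\Gamma$ is within $O(\Lambda\sqrt{q(D)/m})$ of its mean. For large $C'$, this deviation is at most $\kappa q(D)/4$. For the selected probe action, the mean is at least $\kappa q(D)/2$ by Lemma 3.2. Thus $\Gamma\ge\kappa q(D)/4$.

Finally, $\mathbb E_{P_a}\chi^2\le P_a(D)\le Kq(D)$. ∎

## B Omitted Details in Section 4

Draw in advance, independently for each cell and epoch, the exploration samples and a sequence of symbols for each action. Also draw a sequence of successor states for each nonterminal $(u,a)$. A cell's behavior on its successive visits depends only on its own draws, so Section 3 applies regardless of when the visits occur. By a union bound, all the w.h.p. events used below hold together with probability $1-O(1/T)$. Their failure contributes $O(1)$ to the regret.

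### B.1 Proof of Theorem 4.1

Let $V^\star(u)$ and $Q^\star(u,a)$ be the optimal value functions, with $Q^\star=f^\star$ on cells. Let $(u_{t,h},a_{t,h})$ be the pair and action at step $h$ of episode $t$. Define

$$\delta_{t,h}=V_t(u_{t,h})-V^\star(u_{t,h}),\qquad E_h=\sum_t\delta_{t,h},\qquad G_h=\sum_t\big(V^\star(u_{t,h})-Q^\star(u_{t,h},a_{t,h})\big).$$

Telescoping along trajectories gives $\mathbf{Reg}=\mathbb E\sum_hG_h$.

**The last layer.** Since $\psi\in[0,2]$, Hoeffding's inequality and Lemma 3.3 show that the index of $a$ is always at least $f(a)$. For $k\ge1$, it is at most $f(a)+4\sqrt{\Lambda/k}+2\varepsilon(m)$. In particular, $V_t\ge V^\star$ on cells.

Over an epoch of length $n$, the reported values exceed the mean rewards of the played actions by at most

$$2m+K+8\sqrt{Kn\Lambda}+2n\varepsilon(m)\lesssim\Lambda^{3/2}\big((Nn)^{2/5}+N^{1/4}\sqrt n\big).$$

Here we used $nN/m^{3/2}\le(Nn)^{2/5}$ and $n\sqrt N/m\le N^{1/4}\sqrt n$. The sum over the epochs of a cell is geometric. Summing over cells by concavity gives

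$$E_H+G_H\lesssim\Lambda^{3/2}\big(Z^{3/5}(NT)^{2/5}+N^{1/4}\sqrt{ZT}\big). \tag{8}$$

**The earlier layers.** This part follows Jin et al. (2018). Let $\gamma_k^i=\gamma_i\prod_{j=i+1}^k(1-\gamma_j)$, so that $\sum_{i\le k}\gamma_k^i=1$ for $k\ge1$. Their Lemma 4.1 states that

$$\frac1{\sqrt k}\le\sum_{i\le k}\frac{\gamma_k^i}{\sqrt i}\le\frac2{\sqrt k},\qquad\sum_{i\le k}(\gamma_k^i)^2\le\frac{2H}k,\qquad\sum_{k\ge i}\gamma_k^i=1+\frac1H.$$

Suppose that $(u,a)$, in layer $h<H$, was visited before episode $t$ in episodes $t_1,\dots,t_k$, with $k\ge1$. Unrolling the update gives

$$(Q_t-Q^\star)(u,a)=\sum_{i\le k}\gamma_k^i\Big(\delta_{t_i,h+1}+\big[V^\star(u_{t_i,h+1})-Q^\star(u,a)\big]+\sqrt{2H\Lambda/i}\Big).$$

By Hoeffding's inequality, the weighted sum of the bracketed terms is w.h.p. at most $\sqrt{2H\Lambda/k}$ in absolute value, for all $k\le T$. Hence

$$0\le(Q_t-Q^\star)(u,a)-\sum_{i\le k}\gamma_k^i\delta_{t_i,h+1}\le3\sqrt{2H\Lambda/k}. \tag{9}$$

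For $k=0$, we have $0\le Q_t-Q^\star\le1$. Backward induction on $h$ now shows that every $\delta_{t,h}$ is nonnegative.

Actions are greedy, so $E_h+G_h\le\sum_t(Q_t-Q^\star)(u_{t,h},a_{t,h})$. When we sum (9) over episodes, each $\delta_{t,h+1}$ receives total weight at most $1+1/H$. Let $Z_h$ be the number of context–state pairs in layer $h$. At most $\min\{T,Z_hK\}\le\sqrt{Z_hKT}$ visits have $k=0$, and $1/\sqrt k$ sums to at most $2\sqrt{Z_hKT}$ over the others. Therefore

$$E_h+G_h\le(1+1/H)E_{h+1}+O\big(\sqrt{HZ_hT\Lambda}\big).$$

Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h<H$. Since $\sum_h\sqrt{Z_h}\le\sqrt{HZ}$,

$$\sum_hG_h\le e(E_H+G_H)+O\big(H\sqrt{ZT\Lambda}\big).$$

Combining this with (8) proves the theorem. ∎

### B.2 Proof of Theorem 4.2

Homogeneous cells incur no regret. Consider an epoch of length $n$ in a heterogeneous cell. The values of $\chi$ lie in an interval of length $1$, and its variance is at most $2K\widehat q$ by Lemma 3.4. By Bernstein's inequality, w.h.p. each average is within its bonus of its mean. So whenever $a$ is played with $k\ge1$, the quantity $\Gamma(f(a^\star)-f(a))$ is at most twice its bonus.

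The regret of the epoch is therefore at most

$$2m+K+O\bigg(\sqrt{\frac{n\Lambda}{q(D)}}+\frac{\Lambda^2}{q(D)}\bigg)\lesssim\Lambda^2\big(N^{2/3}+(Nn)^{1/3}+\sqrt n\big).$$

Here we used $1/q(D)\lesssim1+N\Lambda/m$, $Nn/m\le(Nn)^{2/3}$ and $N\Lambda/m\lesssim N^{1/3}$. Each cell has $O(\Lambda)$ epochs. Summing over cells by concavity, and using $\mathbf{Reg}\le T$, proves the theorem. ∎

## C Omitted Details in Section 5

All constants in this appendix are absolute. We first treat one context and $n$ episodes. Let $f^\circ=(\frac12,\frac12,\frac1{10},\frac1{10})$. Any reward vector within $0.01$ of $f^\circ$ or of its reversal, coordinatewise, is heterogeneous for the parameters of Theorem 5.1.

We use the squared Hellinger distance $d^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ and the triangular discrimination $d_\triangle(P,P')=\sum(P-P')^2/(P+P')$. The following facts are standard:

- $\mathrm{TV}\le d$, $\;d^2\le\mathrm{KL}$, and $d^2\le d_\triangle\le2d^2$;
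- $d^2$ is subadditive over products;
- $d^2(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le(\sqrt\lambda-\sqrt{\lambda'})^2$.

### C.1 Auxiliary Lemmas

Consider priors $\Pi_\sigma$, $\sigma\in\{+,-\}$, over instances that share deterministic transitions and differ in only one cell. The *cost* of an episode is $V^\star-f^\star(s_H,a_H)\ge0$. Each episode casts a *vote* in $\{+,-\}$, which is a fixed function of its actions. The *tapes* consist of $m_a$ independent symbols from $P_a$ in the uncertain cell, where $m_1=m_2=n$ and $m_3=m_4=m\ge1$.

**Lemma C.1.** *Suppose that under each $\Pi_\sigma$, a "typical" event of probability at least $0.99$ implies all of the following:*

- *the instance satisfies Assumptions 2.1 and 2.2;*
- *voting $-\sigma$ costs at least $\Delta$;*
- *unless $m\ge n$, playing action $3$ or $4$ in the uncertain cell costs at least $1/4$.*

*Suppose also that the two marginal laws of the tapes are within total variation $1/10$. Then there is a prior on valid instances under which every learner has regret $\gtrsim\min\{m,n\Delta\}$.*

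*Proof.* Run the learner on the tapes. Output its majority vote, or $+$ if there is a tie or a tape runs out. The two error probabilities of this test sum to at least $0.9$. So for a uniform $\sigma$, with probability at least $0.44$ the instance is typical and the test errs. In that case the learner either requests actions $3$ and $4$ more than $m$ times, or casts at least $n/2$ wrong votes. Its total cost is then at least $\min\{m/4,n\Delta/2\}$. Take the equal mixture of the priors, conditioned on typicality. ∎

We construct priors from a probability vector $(v_y)$, independent classes $\phi(y)$, and *tilts* $\rho_a(r)\in[\frac1{10},2]$. Let $\vartheta=\sum_yv_y\phi(y)$, let $\nu_r$ be $v$ conditioned on class $r$, and set

$$f(a)=\frac{\rho_a(1)\vartheta}{\rho_a(1)\vartheta+\rho_a(0)(1-\vartheta)},\qquad\text{so that}\qquad P_a(y)\propto v_y\rho_a(\phi(y)). \tag{10}$$

The tilts and the class probabilities may depend on $\sigma$. Given the classes, draw independent counts $X_{y,a}\sim\mathrm{Poi}(C_1m_av_y\rho_a(\phi(y)))$, where $C_1$ is a large constant. Let $\mathcal L_{y,\sigma}$ be the marginal law of $(X_{y,a})_a$, and put

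$$I=\sum_yd^2(\mathcal L_{y,+},\mathcal L_{y,-}).$$

**Lemma C.2.** *If $I\le1/400$, the two laws of the tapes are within total variation $1/10$.*

*Proof.* The count vectors are independent across symbols, so the two laws of the whole array are within total variation $1/20$. Given the classes and the total $\sum_yX_{y,a}$, a random ordering of the symbols counted for action $a$ is an i.i.d. sample from $P_a$. The total is Poisson with mean at least $C_1m_a/10$. For large $C_1$, it is below $m_a$ with probability at most $1/200$. So one randomized map, independent of $\sigma$, turns the counts into the tapes up to error $4/200$ under each sign. Finally, $1/20+8/200<1/10$. ∎

When bounding $I$, we may add the counts of actions with identical tilts, by sufficiency. We may also drop actions whose tilts are identically $1$.

**Lemma C.3.** *For each $\sigma$, let $r\sim\mathrm{Ber}(p_\sigma)$ with $p_\sigma\in[\frac14,\frac34]$, and let $\zeta_\sigma(r)\in[-0.9,0.9]$. Suppose that the first two moments of $\zeta_\sigma(r)$ do not depend on $\sigma$, and that*

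$$|p_+-p_-|+\max_r|\zeta_+(r)-\zeta_-(r)|\le\delta.$$

*Given $r$, draw two independent Poisson counts with means $\lambda(1+\zeta_\sigma(r))$ and $\lambda(1-\zeta_\sigma(r))$. Then the two marginal laws of the counts satisfy $d^2\lesssim\delta^2\lambda^3$.*

*Proof.* The total $k$ is $\mathrm{Poi}(2\lambda)$, whatever $r$ and $\sigma$ are. Given $k$, the first count is a mixture of the laws $\mathrm{Bin}(k,(1+\zeta_\sigma(r))/2)$. This mixture depends only on the first $k$ moments of $\zeta_\sigma(r)$, so the two conditional laws agree for $k\le2$. For $k\ge3$, revealing $r$ and applying the chain rule bounds their KL divergence by $O(k\delta^2)$. Finally,

$$\mathbb E[k\mathbf 1\{k\ge3\}]\le\tfrac12\mathbb E[k(k-1)(k-2)]=4\lambda^3.\qquad∎$$

In the constructions below, we first choose small constants $c_1$ and $\epsilon_0$, and then a large constant $N_0$. Constructions (B)–(E) assume $N\ge N_0$. In each of them, $N'\in\{N,N-2\}$ classes are drawn i.i.d. from $\mathrm{Ber}(p_\sigma)$. The typical event is that their average is within $5/\sqrt{N'}$ of $p_\sigma$, which has probability at least $0.99$ by Chebyshev's inequality. On this event, continuity of (10) puts $f$ within $0.01$ of $f^\circ$ or of its reversal.

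### C.2 Single-Step Instances

**(A) Regret $\gtrsim\sqrt n$ for every $N\ge2$.** Let each reward be reported by a fixed symbol, and take

$$f=(\tfrac12+\sigma\Delta,\tfrac12,\tfrac1{10},\tfrac1{10}),\qquad\Delta=c_1/\sqrt n,\qquad m=n.$$

An episode votes $+$ if it plays action $1$. The tapes satisfy $d^2\lesssim n\Delta^2=c_1^2$, so Lemma C.1 applies.

**(B) Regret $\gtrsim\min\{n,N^{2/3}\}$.** Costs are nonnegative, so it suffices to treat $n\le c_1N^{2/3}$. Take $m=n$, $v$ uniform and $p_\pm=3/10$. Let $\zeta(1)=2/3$ and $\zeta(0)=-2/7$. Give actions $1,2$ the tilt $1+\sigma\zeta$, and actions $3,4$ the tilt $1-\sigma\zeta$.

At $\vartheta=3/10$, formula (10) gives $f^\circ$ for $\sigma=+$ and its reversal for $\sigma=-$. An episode votes $+$ if it plays action $1$ or $2$, so we may take $\Delta=1/4$.

Since $\zeta$ has mean zero, $\zeta$ and $-\zeta$ share their first two moments. Lemma C.3 gives $I\lesssim N(n/N)^3\le c_1^3$. By Lemmas C.1 and C.2, the regret is $\gtrsim n$.

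**(C) Regret $\gtrsim(Nn)^{1/3}$ for $n\ge N$.** Take $v$ uniform, $p_\pm=1/2$, $\epsilon=(N/n^2)^{1/3}\le N^{-1/3}$ and $m=\lfloor c_1(Nn)^{1/3}\rfloor$. The tilts are

$$\rho_1(r)=1+\sigma\epsilon(2r-1),\qquad\rho_2(r)=1-\sigma\epsilon(2r-1),\qquad\rho_3(r)=\rho_4(r)=1-\tfrac45(2r-1).$$

On typical instances, (10) gives $\sigma(f(1)-f(2))\ge\epsilon/2$. An episode votes $+$ if it plays action $1$, so we may take $\Delta=\epsilon/2$.

Under $\sigma=+$ and given class $r$, let $\mathcal A_r$ be the law of $(X_{y,1},X_{y,2})$ and $\mathcal B_r$ the law of $(X_{y,3},X_{y,4})$. Changing $\sigma$ swaps $\mathcal A_0$ and $\mathcal A_1$. Therefore

$$\mathcal L_{y,+}\pm\mathcal L_{y,-}=\tfrac12(\mathcal A_1\pm\mathcal A_0)\otimes(\mathcal B_1\pm\mathcal B_0),$$

and the triangular discrimination factorizes:

$$d_\triangle(\mathcal L_{y,+},\mathcal L_{y,-})=\tfrac12\,d_\triangle(\mathcal A_0,\mathcal A_1)\,d_\triangle(\mathcal B_0,\mathcal B_1)\lesssim\frac{n\epsilon^2}N\cdot\frac mN.$$

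Thus $I\lesssim nm\epsilon^2/N\le c_1$. The regret is $\gtrsim\min\{m,n\epsilon\}\gtrsim(Nn)^{1/3}$.

Together, (A)–(C) give regret $\gtrsim R_1(n)$. For $N<N_0$, construction (A) alone suffices.

### C.3 Two-Step Instances

At the start state, action $1$ leads to the uncertain cell. Every other action leads to a fixed homogeneous cell of value $1/2$. An episode votes $+$ if it visits the uncertain cell. There, actions $1$ and $2$ have tilt $1$, so $f(1)=f(2)=\vartheta$, while $P_1=P_2=v$ does not depend on the classes. A wrong vote costs at least $\Delta$ whenever $\sigma(\vartheta-\frac12)\ge\Delta$.

**(D) Regret $\gtrsim\min\{n,(Nn)^{2/5}\}$ for $n\le N^{3/2}$.** Take $v$ uniform and

$$\epsilon=\min\{\epsilon_0,\,10N^{2/5}n^{-3/5}\},\qquad p_\sigma=\tfrac12+\sigma\epsilon,\qquad m=\lfloor c_1(Nn)^{2/5}\rfloor.$$

Since $\epsilon\ge10/\sqrt N$, we may take $\Delta=\epsilon/2$. Give actions $3,4$ the tilt $1+\zeta_\sigma$, where

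$$\zeta_\sigma(1)=-\frac45\sqrt{\frac{1-p_\sigma}{p_\sigma}},\qquad\zeta_\sigma(0)=\frac45\sqrt{\frac{p_\sigma}{1-p_\sigma}}.$$

For both signs, $\zeta_\sigma$ has mean $0$ and variance $16/25$. Apply Lemma C.3 with $\delta=O(\epsilon)$ and discard its second count. This gives

$$I\lesssim N\epsilon^2(m/N)^3\le100c_1^3.$$

The regret is $\gtrsim\min\{m,n\epsilon\}\gtrsim\min\{n,(Nn)^{2/5}\}$.

**(E) Regret $\gtrsim N^{1/4}\sqrt n$ for $n\ge N^{3/2}$.** Let $N'=N-2$ and

$$\mu=\frac{N^{3/4}}{\sqrt n}\le1,\qquad\epsilon=\frac{10}{\sqrt{N'}},\qquad p_\sigma=\tfrac12+\sigma\epsilon,\qquad m=\lfloor c_1N^{1/4}\sqrt n\rfloor.$$

Two symbols have fixed classes $0$ and $1$, and weight $(1-\mu)/2$ each. The other $N'$ symbols have random classes and weight $\mu/N'$ each. On typical instances, $\sigma(\vartheta-\frac12)\ge\Delta:=\mu\epsilon/2$.

Give actions $3,4$ the tilt $1-\frac45(2r-1)$. The two fixed symbols contribute nothing to $I$. For any other symbol, the counts of actions $3,4$ have law $p_\sigma\mathcal B_1+(1-p_\sigma)\mathcal B_0$, where $\mathcal B_r$ is their law given class $r$. Hence

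$$d_\triangle(\mathcal L_{y,+},\mathcal L_{y,-})=4\epsilon^2d_\triangle(\mathcal B_0,\mathcal B_1)\lesssim\epsilon^2\frac{m\mu}{N'}.$$

Thus $I\lesssim m\mu/N\le c_1$. The regret is $\gtrsim\min\{m,n\mu\epsilon\}\gtrsim N^{1/4}\sqrt n$.

We have $(Nn)^{2/5}\ge N^{1/4}\sqrt n$ exactly when $n\le N^{3/2}$, so (D) and (E) give regret $\gtrsim R_2(n)$. For $N<N_0$, we have $R_2(n)\lesssim\sqrt n$, and we use (A) with every first action leading to the uncertain cell.

### C.4 Proof of Theorem 5.1

Let $R$ be $R_1$ or $R_2$, as appropriate. Put $J=\min\{|\mathcal X|,T\}$ and $n=\lfloor T/J\rfloor\ge1$. Draw contexts uniformly from $J$ values. Give each context an independent instance from the prior constructed above for $n$ episodes.

A median of $\mathrm{Bin}(T,1/J)$ is at least $n$, so each context appears at least $n$ times with probability at least $1/2$. Condition on the context sequence and on the instances of all other contexts. On the remaining context, the learner acts as a randomized one-context learner. If that context appears at least $n$ times, its expected cost is therefore $\gtrsim R(n)$. Costs are nonnegative, so the total Bayes regret is $\gtrsim JR(n)$.

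If $J=T$, then $JR(n)=T\ge ZR(T/Z)$. Otherwise $J=|\mathcal X|\ge Z/3$ and $n\ge T/(2Z)$. The function $R$ is increasing and concave with $R(0)=0$, so $JR(n)\ge ZR(T/Z)/6$. Some instance in the support of the prior has regret at least the Bayes regret. ∎
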